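\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}
\newcommand{\esp}{\mathbb{E}}
\newcommand{\trans}{^{\top}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\Xn}{\mathbf{X}_{\mathrm{new}}}
\newcommand{\zn}{\mathbf{Z}_{\mathrm{new}}}
\newcommand{\mo}{\hat Z_{\mathrm{old}}}
\newcommand{\mn}{\hat Z_{\mathrm{new}}}
\newcommand{\eo}{e_{\mathrm{old}}}
\newcommand{\en}{e_{\mathrm{new}}}
\newcommand{\ko}{\sigma_{\mathrm{old}}}
\newcommand{\kn}{\sigma_{\mathrm{new}}}
\newcommand{\Kn}{\Sigma_{\mathrm{new}}}
\newcommand{\w}{\boldsymbol{\lambda}}
\newcommand{\inn}{\boldsymbol{\varepsilon}}

\title{A short proof of the batch-sequential Kriging update formulae}
\author{Claude}
\date{Autonomous unpublished manuscript}

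\begin{document}
\maketitle

\section{Introduction}

Kriging update formulae give the predictor based on $n+k$ observations, and its error covariance, from those based on the first $n$ observations and a $k\times k$ linear system. Such formulae appear in \cite{barnes,gao,vargas,emery}. Chevalier and Ginsbourger \cite{cg} showed that the variance and covariance formulae of \cite{emery} can fail for $k>1$, and corrected them; see also the later version with Emery \cite{cge}. The proof in \cite{cg} conditions a Gaussian field with known mean. The result is then carried over to other distributions, and to an unknown trend by appeal to an improper prior.

Other derivations are available. For a known mean there is the classical argument by projection on innovations \cite{kalman,luenberger}. Linear functions of the data with zero expectation are the basis of related recursions for linear models \cite{js,tk}. Algebraic proofs for Universal Kriging are given in \cite{waldl}, and an extension to Gaussian measures in \cite{tg}.

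This note proves all the formulae of \cite{cg}, for Simple, Ordinary and Universal Kriging at once, directly from the definition of the predictor. The point is that \emph{the difference between the two sides of the mean formula is uncorrelated with itself}. The other formulae follow by taking covariances. We use no conditioning, projection operator or expression for the weights, and no outside result. The one tool is the classical first-order condition for best linear unbiased prediction \cite[Section 1.5]{stein}, which we reprove.

\section{Kriging update formulae for a batch of observations}

\subsection{Notations and definitions}

Let $Z$ be a square-integrable real random field on a set $D$, with known covariance and with mean $\esp Z(\x)=f(\x)\trans\beta$. Here $f:D\to\mathbb{R}^p$ is known and $\beta\in\mathbb{R}^p$ is unknown; any known part of the mean has been subtracted. This is the Universal Kriging model. Ordinary Kriging is the case $p=1$, $f\equiv1$, and Simple Kriging is the case $p=0$.

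A \emph{contrast} is a finite linear combination of values of $Z$ whose expectation is zero for every $\beta$. Contrasts form a vector space. Given $m\ge0$ observations, the Kriging predictor and its \emph{residual},
\[
\hat Z_m(\x)=\sum_{i=1}^m\lambda_{i|m}(\x)Z(\x_i),
\qquad e_m(\x)=Z(\x)-\hat Z_m(\x),
\]
are defined by minimizing $\var e_m(\x)$ under the unbiasedness constraint that $e_m(\x)$ be a contrast. If several weight vectors are optimal, any one may be chosen. The Kriging covariance and variance are $\sigma_m(\x,\y)=\cov(e_m(\x),e_m(\y))$ and $\sigma_m^2(\x)=\sigma_m(\x,\x)$.

Fix $n\ge0$ and $k\ge1$. The subscripts ``old'' and ``new'' stand for $m=n$ and $m=n+k$. We assume only that the predictors occurring in the formulae exist, and write:
\begin{itemize}
\item $\Xn=(\x_{n+1},\dots,\x_{n+k})$, a function evaluated at $\Xn$ being the column vector of its $k$ values;
\item $\zn=Z(\Xn)$ for the new observations;
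\item $\w(\x)=(\lambda_{n+1|n+k}(\x),\dots,\lambda_{n+k|n+k}(\x))\trans$ for their weights in $\mn(\x)$, called $\w_{\mathrm{new,new}}(\x)$ in \cite{cg};
\item $\inn=\eo(\Xn)=\zn-\mo(\Xn)$ for their old residuals;
\item $\Kn=(\ko(\x_{n+i},\x_{n+j}))_{1\le i,j\le k}$ for the covariance matrix of $\inn$.
\end{itemize}
Equalities between random variables hold almost surely, for every $\beta$.

\subsection{An example with an unknown mean}\label{sec:example}

The following variant of the example in \cite{cg} shows why an unknown mean calls for some care. Let $Z=\beta+W$, where $W$ is a standard Brownian motion on $[0,1]$, and take $n=1$, $x_1=1$. Unbiasedness forces $\mo(x)=Z(1)$, so that
\[
\eo(x)=W(x)-W(1),\qquad \cov(\eo(x),Z(1))=x-1 .
\]
For $x<1$ the residual is correlated with the observation. The predictor is therefore neither the conditional expectation of $Z(x)$ nor its orthogonal projection on the span of the data. We shall use only that residuals are uncorrelated with \emph{contrasts} of the data, which holds in every case.

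\subsection{The update formulae and their proof}

\begin{prop}[Update equations \cite{cg}]\label{prop:update}
For $\x,\y\in D$,
\begin{align}
\mn(\x)&=\mo(\x)+\w(\x)\trans\bigl(\zn-\mo(\Xn)\bigr),\label{eq:m}\\
\kn^2(\x)&=\ko^2(\x)-\w(\x)\trans\Kn\w(\x),\label{eq:v}\\
\kn(\x,\y)&=\ko(\x,\y)-\w(\x)\trans\Kn\w(\y).\label{eq:c}
\end{align}
\end{prop}

\begin{proof}
If $c$ is a contrast of the first $m$ observations, then $\hat Z_m(\x)+tc$ is unbiased for every real $t$. Hence $\var(e_m(\x)-tc)$ is minimal at $t=0$, and differentiating gives
\begin{equation}\label{eq:orth}
\cov(e_m(\x),c)=0 .
\end{equation}

Let $\delta$ be the left side of \eqref{eq:m} minus its right side. Both sides give $\zn$ the same weights $\w(\x)$, so $\delta$ is a combination of the old observations. It is also a combination of residuals,
\[
\delta=\eo(\x)-\en(\x)-\w(\x)\trans\inn ,
\]
and therefore a contrast. By \eqref{eq:orth}, a contrast of the old observations is uncorrelated with every residual, old or new. Thus $\cov(\delta,\delta)=0$, and $\delta=0$ since it is centered. This proves \eqref{eq:m}, that is,
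\begin{equation}\label{eq:key}
\eo(\x)=\en(\x)+\w(\x)\trans\inn .
\end{equation}

The entries of $\inn$ are contrasts of the $n+k$ observations, so by \eqref{eq:orth} they are uncorrelated with every new residual. The covariance of \eqref{eq:key} at $\x$ with \eqref{eq:key} at $\y$ therefore gives \eqref{eq:c}, and $\y=\x$ gives \eqref{eq:v}.
\end{proof}

\begin{prop}[Weights of the new observations \cite{cg}]\label{prop:weights}
For $\x\in D$,
\begin{equation}\label{eq:w}
\Kn\w(\x)=\ko(\Xn,\x).
\end{equation}
\end{prop}

\begin{cor}[Update equations without the weights \cite{cg}]\label{cor:update}
If $\Kn$ is invertible, then
\begin{align*}
\mn(\x)&=\mo(\x)+\ko(\Xn,\x)\trans\Kn^{-1}\bigl(\zn-\mo(\Xn)\bigr),\\
\kn^2(\x)&=\ko^2(\x)-\ko(\Xn,\x)\trans\Kn^{-1}\ko(\Xn,\x),\\
\kn(\x,\y)&=\ko(\x,\y)-\ko(\Xn,\x)\trans\Kn^{-1}\ko(\Xn,\y).
\end{align*}
\end{cor}

\begin{proof}[Proof of Proposition~\ref{prop:weights} and Corollary~\ref{cor:update}]
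Taking the covariance of $\inn$ with \eqref{eq:key} gives \eqref{eq:w}. For the corollary, substitute $\w(\cdot)=\Kn^{-1}\ko(\Xn,\cdot)$ in \eqref{eq:m}--\eqref{eq:c}.
\end{proof}

All the formulae of \cite{cg} are now proved. We add three remarks on their scope.

\paragraph{Gaussian fields.}
In Simple Kriging every observation is a contrast. If $Z$ is also Gaussian, \eqref{eq:orth} makes the field $e_m$ independent of the first $m$ observations. Then $\hat Z_m$ and $\sigma_m$ are the conditional mean and covariance, and we recover the statements in the conditional language of \cite{cg}.

\paragraph{Singular matrices.}
The two propositions require no invertibility. The corollary holds in general if $\Kn^{-1}$ is replaced by any $G$ with $\Kn G\Kn=\Kn$. For the variance and covariance this follows from \eqref{eq:w}. For the mean one also uses $\Kn G\inn=\inn$, which holds because $(I-\Kn G)\inn$ is centered with covariance matrix $(I-\Kn G)\Kn(I-\Kn G)\trans=0$.

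\paragraph{Variograms.}
The proofs take moments of contrasts only. They remain valid if contrasts are defined as the combinations $\sum_i a_iZ(\mathbf{u}_i)$ with $\sum_i a_if(\mathbf{u}_i)=0$, and these alone are assumed centered and square-integrable. This covers intrinsic Kriging with a variogram or a generalized covariance, which \cite{cg} leaves aside.

\subsection{Interpretation on the example, and comparison of proofs}

In the example of Section~\ref{sec:example}, $\ko(x,y)=\min(1-x,1-y)$. Add the points $x_2=\frac12$ and $x_3=0$, and predict at $x=\frac14$. The covariance matrix of the three observations is singular, since $\var Z(0)=0$, but this does not affect the argument. Equation~\eqref{eq:w} reads
\[
\begin{pmatrix}1/2&1/2\\1/2&1\end{pmatrix}\w(x)=\begin{pmatrix}1/2\\3/4\end{pmatrix},
\qquad\text{so}\qquad \w(x)=\begin{pmatrix}1/2\\1/2\end{pmatrix},
\]
and \eqref{eq:key} becomes
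\[
Z(\tfrac14)-Z(1)
=\Bigl[Z(\tfrac14)-\tfrac12Z(\tfrac12)-\tfrac12Z(0)\Bigr]
+\Bigl[\tfrac12\bigl(Z(\tfrac12)-Z(1)\bigr)+\tfrac12\bigl(Z(0)-Z(1)\bigr)\Bigr].
\]
The two brackets are uncorrelated, and their variances add up to $\frac34=\frac18+\frac58$. The two terms within the second bracket are correlated. Neglecting this would give $\frac38$ in place of $\kn^2(x)=\frac18$, which is the discrepancy found in \cite{cg}.

The shortest earlier proofs known to us follow one of two routes.
\begin{itemize}
\item \emph{Conditioning} \cite{cg}. One passes to a Gaussian field, applies the laws of total expectation, variance and covariance, and makes a separate computation for the weights. An unknown trend further requires the theorem identifying Universal Kriging with the posterior under an improper prior. Replacing conditional expectations by projections on the data removes the Gaussian step. It still uses the linearity and the tower property of projections, and it does not as it stands handle the trend (Section~\ref{sec:example}).
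\item \emph{Innovations} \cite{kalman,luenberger}. One splits the span of all the data into the span of the old data and that of $\inn$, adds the two projections, and computes the second from its normal equations. To obtain Propositions~\ref{prop:update} and~\ref{prop:weights}, one must then identify the resulting coefficients with the Kriging weights. With an unknown trend, the construction must first be moved to spaces of contrasts, in the spirit of \cite{js,tk}.
\end{itemize}
Both routes rest on an orthogonality relation like \eqref{eq:orth} and on a Pythagorean step. Our proof shares these two ingredients with them, and replaces all the other steps by the single observation that $\cov(\delta,\delta)=0$. This device is itself familiar from the uniqueness proof for orthogonal projections. The simplification is to apply it directly to the update formula, written with the weights $\w(\x)$ so that the new observations cancel. For a known mean, and with the theory of projections taken for granted, the saving is modest. For the full statement it also removes the separate treatment of trends and of non-unique weights. We could not consult the proof in \cite{cge}, so this comparison does not extend to any way in which it differs from \cite{cg}.

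\section{Conclusion}

The batch-sequential formulae of Chevalier and Ginsbourger all come from the identity \eqref{eq:key} between residuals. The mean update is the identity itself, the covariance update is its covariance with itself, and the equation for the weights is its covariance with $\inn$. The identity holds because a combination of residuals that involves only the old observations must vanish. Since nothing was assumed about the set $D$, the proof also applies to co-Kriging and to noisy observations: it suffices to give each observed or predicted variable its own index in $D$.

\end{document}
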